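# Sharp orders of directional and norm well-posedness for parametric strong vector quasi-equilibrium problems with applications

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong vector quasi-equilibrium problem can be relaxed along a direction of the ordering cone or by a ball. We ask how much of the Hölder order of well-posedness is lost in passing from all directional relaxations to the relaxation by a ball. The cone is a fixed closed convex generating cone in a Banach space. It may have empty interior, and it has an index $\theta\in[0,1]$, equal to $1/p$ in infinite dimensional $L^p$.

For uniformly bounded bifunctions that are affine over a compact convex set $P\subset\mathbb R^m$, order $\alpha$ in every direction gives every order below $\alpha/(1+\nu\theta)$ in norm. Here $\nu$ is the exponent of approximation of $P$ by polytopes. The factor $1/(1+\nu\theta)$ is best possible for every $P$ and every Banach lattice. If $P$ is semialgebraic, $2\nu$ is the dimension of its set of extreme points.

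For uniformly bounded data and feasible sets of uniformly bounded diameter in $\mathbb R^d$, we obtain the factors $2/(2+d\theta)$ for $C^{d+3}$ bifunctions, $1/(1+(d-1)\theta)$ for convex problems vanishing on the diagonal, and $2/(2+(d-2)\theta)$ for quasi-variational inequalities with $d\ge2$. These are also best possible in every Banach lattice.

**Mathematics subject classification:** 49K40; 90C31; 46B42; 52A27.

**Keywords:** strong vector quasi-equilibrium problem, order of well-posedness, cone with empty interior, Banach lattice, approximation by polytopes

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] contains optimization problems and variational inequalities. Its well-posedness has been investigated in the scalar case [2] and for vector problems [3,4], mostly for cones with interior points.

Li and Wang [5] observed that the strong vector problem needs no interior point, so that it can be studied in $\ell^p$ and $L^p$. They relax the condition $f(x,y)\in C$ to $f(x,y)+\varepsilon e\in C$, where $e\in C$, and characterize the resulting well-posedness. When $\operatorname{int}C=\emptyset$, no single direction $e$ is representative. It is then natural to require well-posedness in every direction, as Dentcheva and Helbig [6] did in vector optimization.

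A second relaxation asks that $\operatorname{dist}(f(x,y),C)\le\varepsilon$ for all feasible $y$. This is what norm-small errors in $f$ produce, and it underlies the error bounds of Uderzo [7,8]. For vector optimization with a solid cone, directional well-posedness is known to be equivalent to its counterpart for the oriented distance to the cone; see [9] and [10, Theorem 3.9]. For an equilibrium problem with a non-solid cone there is a new difficulty: one vector has to correct the errors at all points $y$ simultaneously. We know of no quantitative comparison of the two relaxations in this setting.

We therefore ask the following question. *If the approximate solutions in every direction approach the solution set at the rate $\varepsilon^\alpha$, at what rate do the approximate solutions in norm approach it?* The answer has the form $\varepsilon^{\alpha\gamma}$. The table lists the supremum of the admissible factors $\gamma$ when the data take values in a Banach lattice of index $\theta$. The data and the diameters of the feasible sets are assumed to be uniformly bounded.

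| Class of problems | Factor | Theorem |
|---|---|---|
| affine over a compact convex $P\subset\mathbb R^m$ | $1/(1+\nu(P)\theta)$ | 3.1 |
| the same, $P$ semialgebraic, $k=\dim\operatorname{ext}P$ | $2/(2+k\theta)$ | 3.2 |
| $C^j$ in $y\in\mathbb R^d$, for any $j\ge d+3$ | $2/(2+d\theta)$ | 3.3 |
| convex in $y\in\mathbb R^d$, with $f(x,x)=0$ | $1/(1+(d-1)\theta)$ | 3.4 |
| quasi-variational inequalities in $\mathbb R^d$, $d\ge2$ | $2/(2+(d-2)\theta)$ | 4.2 |

The first line is the main result: the loss is governed by the product of an invariant of the set and an invariant of the cone. The third line shows that no amount of smoothness removes it. For an arbitrary closed generating cone we prove that the supremum is at least the listed value. We do not know whether equality holds for every such cone.

Several tools are borrowed. Common upper bounds of finite and compact sets in ordered Banach spaces were studied by Asimow [11] and Wickstead [12]. In lattices, $\theta$ corresponds to the classical upper estimates [13, Section 1.f]. We use the polytope approximation theorem of Dudley [14] and Bronshtein and Ivanov [15], and the idea of Schneider and Wieacker [16] of bounding the approximation error from below through farthest points. Polytope approximation was treated as a covering problem by Clarkson [17]. Here the dual of such a covering problem is used to construct equilibrium problems with the worst possible rate.

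## 2 Preliminaries

Let $X$ and $\Lambda$ be metric spaces and let $Y$ be a real Banach space. Let $C\ne Y$ be a closed convex cone with $C-C=Y$, and write $a\le b$ for $b-a\in C$. When $Y$ is a Banach lattice, $C$ is its positive cone. In $\mathbb R^m$, $|\cdot|$ is the Euclidean norm and $B$ is the closed unit ball. The letter $M$ denotes positive constants that may change from line to line.

Let $K:\Lambda\times X\to2^X$ and $f:\Lambda\times X\times X\to Y$. We merge the two parameters of [5] into one and keep the cone fixed. The problem (PSVQEP) is to find $x\in K(\lambda,x)$ such that
$$f(\lambda,x,y)\in C,\qquad\forall y\in K(\lambda,x).$$
A pair $(\lambda,x)$ is *feasible* if $x\in K(\lambda,x)$. Put $A(\lambda,x)=f(\lambda,x,K(\lambda,x))$. We fix $\bar\lambda\in\Lambda$ and denote by $S$ the solution set at $\bar\lambda$. For $e\in C$ and $\varepsilon\ge0$, let
$$\Pi_e(\lambda,\varepsilon)=\{x: x\in K(\lambda,x),\ A(\lambda,x)+\varepsilon e\subset C\},$$
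$$\Pi(\lambda,\varepsilon)=\{x: x\in K(\lambda,x),\ \operatorname{dist}(a,C)\le\varepsilon\ \ \forall a\in A(\lambda,x)\}.$$

**Definition 2.1.** Let $e\in C$.

(i) (PSVQEP) is *$e$-well-posed in the generalized sense* [5] if $S\neq\emptyset$ and every sequence $x_n\in\Pi_e(\lambda_n,\varepsilon_n)$ with $\lambda_n\to\bar\lambda$, $\varepsilon_n\to0$ has a subsequence converging to a point of $S$.

(ii) It is *$e$-well-posed of order $\alpha>0$* if $S$ is nonempty and compact and
$$\sup\{\operatorname{dist}(x,S):x\in\Pi_e(\lambda,\varepsilon),\ \operatorname{dist}(\lambda,\bar\lambda)\le\varepsilon\}=O(\varepsilon^\alpha)\quad\text{as }\varepsilon\to0 .$$

It is *directionally well-posed*, in either sense, if it is $e$-well-posed for every $e\in C$, with constants that may depend on $e$. *Norm well-posedness* is defined by replacing $\Pi_e$ with $\Pi$.

**Remark 2.1.** Norm well-posedness implies directional well-posedness with the same order. If $\operatorname{int}C=\emptyset$, one direction is never enough. Indeed, by Baire's theorem no $e\in C$ is an order unit, so some $c\in C$ lies below no multiple of $e$. Take $K\equiv X=\mathbb R$ and $f(x,y)=\varphi(y)-\varphi(x)$ with $\varphi(x)=x^2(1+x^4)^{-1}c$. Then $\Pi_e(\varepsilon)=\{0\}$ for all $\varepsilon$, but $\Pi_c(\varepsilon)$ is unbounded for $\varepsilon>0$.

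**Definition 2.2.** The *transfer exponent* $\Gamma(\mathcal P)$ of a class $\mathcal P$ of problems is the supremum of the $\gamma\in(0,1]$ with the following property: for each $\alpha>0$, every problem in $\mathcal P$ that is directionally well-posed of order $\alpha$ is norm well-posed of order $\alpha\gamma$.

**Definition 2.3.** For a nonempty set $A\subset Y$, let
$$\rho(A)=\sup_{a\in A}\operatorname{dist}(a,C),\qquad r(A)=\inf\{\|e\|:e\in C,\ A+e\subset C\},$$
where $\inf\emptyset=\infty$. Let $\kappa(n)$ be the supremum of $r(A)$ over the subsets $A$ of the unit ball of $Y$ with $\#A\le n$. The *index* of $C$ is
$$\theta=\inf_{n\ge2}\frac{\log\kappa(n)}{\log n}.$$
We write $r(\lambda,x)$ and $\rho(\lambda,x)$ for the values of $r$ and $\rho$ at $A(\lambda,x)$.

**Lemma 2.1.**

(i) $\rho(A)\le r(A)$, and neither number changes when $A$ is replaced by $\overline{\operatorname{conv}}(A\cup\{0\})$.

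(ii) $r(A)\le\kappa(\#A)\rho(A)$ for finite $A$.

(iii) $0\le\theta\le1$, $\kappa(n)\ge n^\theta$, and $\kappa(n)=O(n^t)$ for every $t>\theta$.

(iv) If $\|a_1\|,\dots,\|a_n\|\le L$, there is $w\in C$ with $\|w\|\le2L\kappa(2n)$ such that $\sum\beta_ia_i\ge-(\sum|\beta_i|)w$ for all real $\beta_i$.

*Proof.* Part (i) holds because $C$ is a closed convex cone. For (ii), write each $a\in A$ as an element of $C$ plus a vector of norm less than $\rho(A)+\eta$, and let $\eta\downarrow0$. For (iv), apply the definition of $\kappa$ to $\{\pm a_i\}$.

By the Krein–Šmulian theorem [18], there is $M$ such that each $a\in Y$ is a difference of two elements of $C$ of norm at most $M\|a\|$. Thus $0<\kappa(1)<\infty$ and $\kappa(n)\le n\kappa(1)$. Split a set of $nn'$ points into $n'$ groups of $n$ points, choose a vector $e$ for each group, and take a common upper bound of these vectors. This gives $\kappa(nn')\le\kappa(n)\kappa(n')$. Hence $\kappa(1)\ge1$ and $0\le\theta\le1$. If $t>\theta$, then $\kappa(n_0)\le n_0^t$ for some $n_0\ge2$, and so $\kappa(n)\le n_0^tn^t$ for all $n$. ∎

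**Example 2.1.** If $\operatorname{int}C\ne\emptyset$, then $\kappa$ is bounded and $\theta=0$. In a Banach lattice, $\rho(A)=\sup_{a\in A}\|a^-\|$, and $r(A)=\|\bigvee_{a\in A}a^-\|$ for finite $A$. Thus $\theta=0$ in $c_0$. In an infinite dimensional space $L^p(\mu)$ with $1\le p<\infty$, we have $\kappa(n)=n^{1/p}$ and $\theta=1/p$.

**Definition 2.4.** For a nonempty compact convex set $P\subset\mathbb R^m$, let $N_P(\delta)$ be the least cardinality of a set $Z\subset P$ with $P\subset\operatorname{conv}Z+\delta B$. Put
$$\nu(P)=\limsup_{\delta\to0}\frac{\log N_P(\delta)}{\log(1/\delta)}.$$

We need three known results.

**Lemma 2.2** [14,15]. *Given $m\ge1$ and $R>0$, there is $M$ such that, for $0<\delta\le1$, every nonempty set $D\subset RB\subset\mathbb R^m$ has a subset $Z$ with $\#Z\le M\delta^{-(m-1)/2}$ and $D\subset\operatorname{conv}Z+\delta B$.*

This is usually stated for a polytope approximating $\overline{\operatorname{conv}}D$. Carathéodory's theorem allows each vertex to be replaced by $m+1$ points of $D$, at the cost of changing the constants. In particular, $\nu(P)\le(m-1)/2$.

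**Lemma 2.3** [19]. *Let $\mathcal E$ be a family of subsets covering a finite set $\Xi$. There are weights $w_\xi\ge0$ $(\xi\in\Xi)$ such that $\sum_{\xi\in E}w_\xi\le1$ for all $E\in\mathcal E$, and $\Xi$ is covered by at most $(1+\log\#\Xi)\sum_\xi w_\xi$ members of $\mathcal E$.*

**Lemma 2.4** (Yomdin–Gromov; see [20, Section 2]). *A bounded semialgebraic set of dimension $k\geq1$ is a finite union of images of $C^2$ maps on $(0,1)^k$ whose derivatives up to order two are bounded.*

## 3 Orders of well-posedness for (PSVQEP)

### 3.1 Residual characterization of directional well-posedness

The first lemma replaces the family of all directions by the single residual $r$. Its proof is the usual device for extracting a relatively uniformly convergent subsequence from a norm convergent sequence.

**Lemma 3.1.** *For feasible $(\lambda,x)$, put $\sigma(\lambda,x)=\max\{\operatorname{dist}(\lambda,\bar\lambda),r(\lambda,x)\}$.*

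(i) *If (PSVQEP) is directionally well-posed in the generalized sense and $\sigma(\lambda_n,x_n)\to0$, then a subsequence of $\{x_n\}$ converges to a point of $S$.*

(ii) *Let $S$ be nonempty and compact. Then (PSVQEP) is directionally well-posed of order $\alpha$ if and only if there are $M,\sigma_0>0$ such that $\operatorname{dist}(x,S)\le M\sigma(\lambda,x)^\alpha$ whenever $\sigma(\lambda,x)\le\sigma_0$.*

*Proof.* Suppose that $\sigma_n:=\sigma(\lambda_n,x_n)<t_n\le4^{-n}$. Choose $e_n\in C$ with $\|e_n\|<t_n$ and $A(\lambda_n,x_n)+e_n\subset C$. Set
$$\varepsilon_n=2^nt_n,\qquad e=\sum_n e_n/\varepsilon_n\in C.$$
Since $\varepsilon_ne\ge e_n$, we have $x_n\in\Pi_e(\lambda_n,\varepsilon_n)$. Moreover, $\operatorname{dist}(\lambda_n,\bar\lambda)\le\varepsilon_n\to0$. Passing first to a subsequence, we obtain (i).

If the estimate in (ii) fails, there are feasible pairs with $\sigma_n<4^{-n}$ and $\operatorname{dist}(x_n,S)>n(2^n\sigma_n)^\alpha$. For $t_n$ close enough to $\sigma_n$ we get $\operatorname{dist}(x_n,S)>n\varepsilon_n^\alpha$, so the problem is not $e$-well-posed of order $\alpha$. The converse holds because $r(\lambda,x)\le\varepsilon\|e\|$ on $\Pi_e(\lambda,\varepsilon)$. ∎

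**Lemma 3.2.** *Let $a_0\ge0$. Suppose that for each problem in $\mathcal P$ and each $a>a_0$ there is $M$ with the following property: for all feasible $(\lambda,x)$ and $0<\delta\le1$,*
$$r(\lambda,x)\le M\big(\kappa(N)\rho(\lambda,x)+\delta\big)\quad\text{for some }N\le M\delta^{-a}.\tag{3.1}$$
*Then $\Gamma(\mathcal P)\ge1/(1+a_0\theta)$. Moreover, directional and norm well-posedness in the generalized sense are equivalent in $\mathcal P$.*

*Proof.* Let $t>\theta$ and $\gamma=1/(1+at)$. By Lemma 2.1(iii), $r\le M(\delta^{-at}\rho+\delta)$. If $0<\rho\le1$, the choice $\delta=\rho^\gamma$ gives $r\le M\rho^\gamma$. This is also true when $\rho=0$. Thus $\sigma(\lambda,x)\le M\varepsilon^\gamma$ whenever $x\in\Pi(\lambda,\varepsilon)$ and $\operatorname{dist}(\lambda,\bar\lambda)\le\varepsilon\le1$. Apply Lemma 3.1, and let $a\downarrow a_0$, $t\downarrow\theta$. ∎

To verify (3.1), we shall represent $A(\lambda,x)$ through a map $u$ and choose a finite subset $Z$ of its domain. The symbol $e_0$ will denote any element of $C$ with $u(Z)+e_0\subset C$. By Lemma 2.1, the infimum of $\|e_0\|$ is at most $\kappa(\#Z)\rho(\lambda,x)$.

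The next two lemmas produce the examples that show sharpness.

**Lemma 3.3.** *Let $Y$ be a Banach lattice and $\delta>0$. Let $g_1,\dots,g_n$ be real functions on a set $D$, each with minimum $-\delta$, and suppose that at most $q$ of them are negative at any point. Then there are $c_1,\dots,c_n\in C$ such that $\|\sum\beta_ic_i\|\le\max|\beta_i|$ for all real $\beta_i$, and the map $u=\sum g_ic_i$ satisfies*
$$r(u(D))=\delta,\qquad\rho(u(D))\le4\delta\,\kappa(q)\,n^{-\theta}.$$

*Proof.* Since $\kappa(n)\ge n^\theta$, there are $b_1,\dots,b_n\in C$ of norm at most one such that $b=\bigvee b_i$ has norm at least $n^\theta/2$. By Kakutani's theorem [21], the ideal generated by $b$ is a space of continuous functions on a compact space $T$, with $b$ corresponding to $1$. A positive functional of norm one that norms $b$ defines a Radon measure $\mu$ on $T$ of mass $\|b\|$.

The closed sets $\{b_i=1\}$ cover $T$. By regularity, there are disjoint compact sets $T_i\subset\{b_i=1\}$ with $\sum\mu(T_i)\ge\|b\|/2$. Urysohn's lemma gives pairwise disjoint elements $0\le c_i'\le b_i$ equal to $1$ on $T_i$. Then $\|\sum c_i'\|\ge n^\theta/4$. After normalization we have disjoint $c_i\in C$ with
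$$\Big\|\sum c_i\Big\|=1,\qquad\|c_i\|\le4n^{-\theta}.$$

The bound on $\sum\beta_ic_i$ follows. By disjointness, $u(y)^-=\sum g_i(y)^-c_i$. This is at most $\delta$ times the supremum of at most $q$ of the $c_i$, which gives the estimate for $\rho$. Finally, $e\in C$ satisfies $u(D)+e\subset C$ if and only if $e\ge\delta c_i$ for all $i$, that is, $e\ge\delta\sum c_i$. ∎

**Lemma 3.4.** *Let $Y$ be a Banach lattice of dimension at least two, and let $D\subset\mathbb R^d$ be compact and convex with $0\in D\ne\{0\}$. Let $u_n:D\to Y$ be $L$-Lipschitz and bounded by $L$. Suppose that, for some $\beta>1$,*
$$0<r_n:=r(u_n(D))\to0,\qquad\rho(u_n(D))\le r_n^\beta .$$

(i) *There is a problem without parameters, with $K\equiv X=D$, continuous $f$ and $S=\{0\}$, which is directionally well-posed of order $\beta$ but norm well-posed of no order greater than $1$. Each $f(x,\cdot)$ is the sum of a map $\tau u_n$, with $0\le\tau\le1$, and an affine map whose coefficients are bounded independently of $x$.*

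(ii) *If also $u_n(0)=0$, and some linear functional $\ell$ satisfies $\ell(y)\ge|y|/M$ on $D$, then one can arrange in addition that $f(x,x)=0$.*

*In particular, a class containing this problem has transfer exponent at most $1/\beta$.*

*Proof.* Choose disjoint $c,c'\in C$ of norm one. In case (i), let $v\equiv-c$. In case (ii), normalize $\max_D\ell=1$ and let $v(y)=-\ell(y)c$. In both cases $v\le0$ on $D$, and $v$ takes the value $-c$.

Pass to a subsequence with $r_1\le1/8$ and $r_{n+1}\le r_n/8$. Put $s_n=r_n/n$. The intervals $J_n=[s_n/2,2s_n]$ are disjoint. On each $J_n$ choose a continuous function $\chi$ with values in $[0,1]$, equal to $0$ at the endpoints and to $1$ at $s_n$. For $0\le s\le1$, define
$$U_s=\begin{cases}\dfrac{\chi(s)}n u_n+2(1-\chi(s))\Big(s+\dfrac{L\chi(s)}n\Big)v,&s\in J_n,\\[1ex] 2sv,&\text{otherwise.}\end{cases}$$
The family $U_s$ is continuous in the supremum norm, $U_0=0$, and $U_{s_n}=u_n/n$. We claim that
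$$r(U_s(D))\ge s/4.\tag{3.2}$$
This is clear outside the intervals $J_n$. Let $s\in J_n$. If $\chi(s)\ge1/2$, then $U_s\le\chi(s)u_n/n$ gives $r(U_s(D))\ge s_n/2\ge s/4$. If $\chi(s)\le1/2$, then at a point where $v=-c$ the negative part of $U_s$ has norm at least $(s+L\chi(s)/n)-L\chi(s)/n=s$. This proves (3.2).

In case (i), put $s(x)=(|x|/\max_{y\in D}|y|)^{1/\beta}$ and $f(x,y)=U_{s(x)}(y)$. By (3.2),
$$|x|\le Mr(x)^\beta\qquad(x\in D).\tag{3.3}$$

In case (ii), put $t=\ell(x)$ and $s(x)=t^{1/\beta}$. We have $\|U_s(x)\|\le M_0t$, where $M_0$ does not depend on the chosen subsequence. Take $t_0\in(0,1)$ such that $M_0t\le t^{1/\beta}/8$ for $t\le t_0$, and choose the subsequence so that $2r_1<t_0^{1/\beta}$. Define
$$f(x,y)=U_{s(x)}(y)-U_{s(x)}(x)+(t-t_0)^+(\ell(y)-t)c'.$$
For $t\le t_0$, (3.2) gives $r(x)\ge s(x)/4-M_0t\ge s(x)/8$. For $t\ge t_0$,
$$f(x,y)=(\ell(y)-t)\big((t-t_0)c'-2s(x)c\big).$$
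Testing at $y=0$ and at a point with $\ell(y)=1$, we get
$$r(x)\ge\max\{t(t-t_0),\,2t^{1/\beta}(1-t)\},$$
which is bounded away from zero on $[t_0,1]$. So (3.3) holds again.

In both cases $f(0,\cdot)=0$. Hence $S=\{0\}$, and (3.3) gives directional well-posedness of order $\beta$. Choose $x_n\in D$ with $s(x_n)=s_n$. Then
$$|x_n|\ge M^{-1}(r_n/n)^\beta,\qquad\rho(x_n)\le Mr_n^\beta.$$
Since $r_n\le8^{-n}$, an estimate $|x_n|=O(r_n^{\beta\alpha})$ is impossible for $\alpha>1$. ∎

If $\theta>0$, then $Y$ is infinite dimensional, so the assumption on the dimension will always be satisfied when it is needed.

### 3.2 Geometric characterization of the transfer exponent

Let $P\subset\mathbb R^m$ be nonempty, compact and convex. Denote by $\mathcal A(P)$ the class of problems for which there is $L$ such that, for every feasible pair,
$$\overline{\operatorname{conv}}A(\lambda,x)=u(P)$$
for some affine map $u:\mathbb R^m\to Y$ with $\|u(y)\|\le L(1+|y|)$. We call these problems *affine over $P$*. The typical case is $K\equiv K_0$ and
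$$f(\lambda,x,y)=a_0(\lambda,x)+\sum_{i=1}^m\phi_i(y)a_i(\lambda,x),$$
where the maps $a_i$ and the real functions $\phi_i$ are bounded and $P=\overline{\operatorname{conv}}\,\phi(K_0)$.

**Theorem 3.1.** *For every nonempty compact convex set $P\subset\mathbb R^m$,*
$$\Gamma(\mathcal A(P))\ge\frac1{1+\nu(P)\theta}.$$
*If $Y$ is a Banach lattice, equality holds. In that case it holds already for continuous bifunctions that are affine in $y$, with $K\equiv X=P$.*

*Proof.* (1) Fix a feasible pair and its affine map $u$. Take $Z\subset P$ with $\#Z=N_P(\delta)$ and $P\subset\operatorname{conv}Z+\delta B$. Apply Lemma 2.1(iv) to the columns of the linear part of $u$. We obtain $w\in C$ with $\|w\|\le M$ such that $u(y)\ge u(y')-|y-y'|w$ for all $y,y'$. Thus
$$u(y)\ge-e_0-\delta w,\qquad\forall y\in P.$$
This gives (3.1) with $a_0=\nu(P)$, and Lemma 3.2 proves the inequality.

(2) Let $Y$ be a Banach lattice and write $\nu=\nu(P)$. If $\nu\theta=0$, there is nothing more to prove. Otherwise fix $1<\beta<1+\nu\theta$. After a translation and a dilation, $0\in P\subset B$. Let $h_P$ be the support function of $P$.

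For $0<\delta<1$, choose a $\delta$-net $\Xi$ of the unit sphere with $V:=\#\Xi\le M\delta^{-m}$. Consider the caps
$$H_\xi=\{y\in P:\langle\xi,y\rangle>h_P(\xi)-\delta\},\qquad\xi\in\Xi.$$
Suppose that a finite set $Z\subset P$ meets all these caps. Since $h_P$ and $h_Z$ are $1$-Lipschitz, $h_Z\ge h_P-3\delta$ on the whole sphere. Hence $\#Z\ge N_P(3\delta)$.

Apply Lemma 2.3 to the sets $\{\xi\in\Xi:y\in H_\xi\}$, where $y\in P$. We obtain weights $w_\xi\ge0$ such that
$$\sum_{\xi:\,y\in H_\xi}w_\xi\le1\quad(y\in P),\qquad W:=\sum_\xi w_\xi\ge\frac{N_P(3\delta)}{1+\log V}.\tag{3.4}$$

Form a list $\xi_1,\dots,\xi_n$ in which each $\xi$ occurs $\lceil Vw_\xi\rceil$ times. Then $n\ge VW$. By (3.4), each point of $P$ belongs to $H_{\xi_i}$ for at most $2V$ indices $i$. The affine functions
$$g_i(y)=h_P(\xi_i)-\delta-\langle\xi_i,y\rangle$$
are $1$-Lipschitz and bounded by $3$ on $P$. Each has minimum $-\delta$ on $P$ and is negative there exactly on $H_{\xi_i}$.

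Lemma 3.3 now gives an affine map $u_\delta$, which is $1$-Lipschitz and bounded by $3$ on $P$, with $r(u_\delta(P))=\delta$. For every $t>\theta$ it satisfies
$$\rho(u_\delta(P))\le4\delta\,\kappa(2V)(VW)^{-\theta}\le M\delta\,V^{t-\theta}W^{-\theta}.$$
Given $\eta>0$, there are arbitrarily small $\delta$ with $N_P(3\delta)\ge\delta^{-\nu+\eta}$. For these $\delta$,
$$\rho(u_\delta(P))\le M\delta^{\,1+(\nu-\eta)\theta-m(t-\theta)}\big(1+\log(1/\delta)\big)^\theta .$$
Take $\eta$ and $t-\theta$ small enough. Then, along a sequence $\delta\to0$,
$$r(u_\delta(P))=\delta,\qquad\rho(u_\delta(P))\le\delta^\beta.\tag{3.5}$$
By Lemma 3.4(i), $\Gamma(\mathcal A(P))\le1/\beta$. Let $\beta\uparrow1+\nu\theta$. ∎

For semialgebraic sets the invariant $\nu$ can be computed explicitly. We use the standard facts on semialgebraic sets and their dimension from [22].

**Theorem 3.2.** *Let $P$ be nonempty, compact, convex and semialgebraic, and let $k$ be the dimension of its set $\operatorname{ext}P$ of extreme points. Then $\nu(P)=k/2$. Consequently, for every Banach lattice,*
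$$\Gamma(\mathcal A(P))=\frac2{2+k\theta}.$$

*Proof.* The set $\operatorname{ext}P$ is semialgebraic. If $k=0$, then $P$ is a polytope and $\nu(P)=0$. Let $k\ge1$.

Cover $\operatorname{ext}P$ by the maps of Lemma 2.4. They extend to maps from $[0,1]^k$ into $P$ with Lipschitz derivatives. Consider a grid of mesh comparable to $\sqrt\delta$. Each point of the cube is a convex combination of the vertices of its grid cell. By Taylor's formula, its image is within $M\delta$ of the same combination of their images. So a set $Z\subset P$ of at most $M\delta^{-k/2}$ points satisfies $\operatorname{ext}P\subset\operatorname{conv}Z+M\delta B$. The same inclusion then holds for $P$, whence $\nu(P)\le k/2$.

For the converse, let $E_R$ be the set of $z\in P$ for which there is $\xi$ with $|\xi|\le R$ and
$$|z-y|^2\le\langle\xi,z-y\rangle,\qquad\forall y\in P.\tag{3.6}$$
The set $E=\bigcup_{R\in\mathbb N}E_R$ is semialgebraic, since it is defined by (3.6) with no bound on $\xi$. It is contained in $\operatorname{ext}P$.

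If $z$ is a point of $P$ farthest from a point $q$, then (3.6) holds with $\xi=2(z-q)$. For $q=-T\zeta$ with $T>0$, this point maximizes $\langle\zeta,y\rangle+|y|^2/(2T)$ over $P$. Letting $T\to\infty$, we see that $E$ and $P$ have the same support function. By Milman's theorem, $\operatorname{ext}P\subset\overline E$. Closure preserves semialgebraic dimension, so $\dim E=k$. Therefore some $E_R$ has positive $k$-dimensional Hausdorff content.

Now let $Z\subset P$ be finite with $P\subset\operatorname{conv}Z+\delta B$. For $z\in E_R$ and its vector $\xi$, some $y\in Z$ satisfies $\langle\xi,z-y\rangle\le R\delta$. By (3.6), $|z-y|\le\sqrt{R\delta}$. Thus $\#Z$ balls of radius $\sqrt{R\delta}$ cover $E_R$, and $\#Z\ge M^{-1}\delta^{-k/2}$. The last assertion follows from Theorem 3.1. ∎

**Example 3.1.** Let $Y$ be an infinite dimensional $L^p$ space, $1\le p<\infty$. The exponent $\Gamma(\mathcal A(P))$ equals:

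- $1$, if $P$ is a polytope;
- $2p/(2p+m-1)$, if $P$ is the unit ball of $\mathbb R^m$;
- $2p/(2p+n-1)$, if $P$ is the set of real symmetric positive semidefinite $n\times n$ matrices of trace one.

In the last case the extreme points are the rank-one projections. They form a set of dimension $n-1$, although $P$ has dimension $n(n+1)/2-1$.

### 3.3 Smooth and convex bifunctions

We now let the feasible set vary freely and drop the affine structure. Let $X\subset\mathbb R^d$. Assume that there is $R>0$ such that, for every feasible pair, $K(\lambda,x)\subset x+[-R,R]^d$ and $f(\lambda,x,\cdot)$ is defined on $x+[-2R,2R]^d$. Put
$$Q=[-2,2]^d,\qquad u(y)=f(\lambda,x,x+Ry)\quad(y\in Q),\qquad D=(K(\lambda,x)-x)/R.$$
Then $0\in D\subset[-1,1]^d$ and $A(\lambda,x)=u(D)$.

Let $\mathcal S_d^j$ be the class of such problems for which the maps $u$ form a bounded subset of $C^j(Q,Y)$. Let $\mathcal K_d$ be the class for which the sets $D$ are convex and the maps $u$ are $C$-convex, uniformly bounded on $Q$, and zero at the origin.

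**Theorem 3.3.** *For every $d\geq1$ and $j\ge d+3$, we have $\Gamma(\mathcal S_d^j)\ge2/(2+d\theta)$. If $Y$ is a Banach lattice, equality holds, already for problems with a fixed feasible cube and $f(x,x)=0$.*

*Proof.* Apply Lemma 2.2 to $\{(y,|y|^2):y\in D\}\subset\mathbb R^{d+1}$. We obtain $Z\subset D$ with $\#Z\le M\delta^{-d/2}$ such that each $y\in D$ has convex weights $\tau_z$ $(z\in Z)$ satisfying
$$\Big|\sum\tau_zz-y\Big|\le\delta,\qquad\Big|\sum\tau_z|z|^2-|y|^2\Big|\le\delta.$$
Expanding the square gives $\sum\tau_z|z-y|^2\le(1+2\sqrt d)\delta$. By Taylor's formula, for $k\in\mathbb Z^d$ and $g=\cos\langle k,\cdot\rangle$ or $g=\sin\langle k,\cdot\rangle$,
$$\Big|\sum\tau_zg(z)-g(y)\Big|\le M|k|^2\delta.\tag{3.7}$$

Multiply $u$ by a fixed smooth cutoff, supported in the interior of $Q$ and equal to one on $[-1,1]^d$. Expand the product in a Fourier series on $[-\pi,\pi]^d$. On $D$ we get
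$$u(y)=\sum_k\big(a_k\cos\langle k,y\rangle+b_k\sin\langle k,y\rangle\big),\qquad\|a_k\|+\|b_k\|\le M(1+|k|)^{-d-3}.$$
Let $w_k$ be given by Lemma 2.1(iv) for the pair $a_k,b_k$. The series $w=\sum|k|^2w_k$ converges, and $\|w\|\le M$. By (3.7),
$$u(y)\ge\sum\tau_zu(z)-M\delta w\ge-e_0-M\delta w.$$
Lemma 3.2 applies with $a_0=d/2$.

For equality we may assume $\theta>0$. Take $D=[0,1]^d$ and $\ell(y)=\sum y_i$. Let $\zeta:\mathbb R^d\to[0,1]$ be smooth, supported in the interior of $D$, and equal to one on $[1/3,2/3]^d$. In this smaller cube choose $n\ge M^{-1}\delta^{-d/2}$ points $z_i$ at mutual distances at least $2\sqrt\delta$. The functions
$$g_i(y)=\zeta(y)\big(|y-z_i|^2-\delta\big)$$
satisfy the assumptions of Lemma 3.3 with $q=1$. Their derivatives of each order are bounded independently of $i$ and $\delta$. The resulting maps vanish at $0$ and have $r=\delta$ and $\rho\le M\delta^{1+d\theta/2}$. Apply Lemma 3.4(ii) with any $\beta\in(1,1+d\theta/2)$. ∎

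**Theorem 3.4.** *For every $d\ge1$, we have $\Gamma(\mathcal K_d)\ge1/(1+(d-1)\theta)$. If $Y$ is a Banach lattice, equality holds, already for problems with a fixed feasible set.*

*Proof.* Choose $w\in C$ with $\|w\|\le M$ above the values of $u$ at the vertices of $Q$. By convexity, $u\le w$ on $Q$. Since $0=2u(0)\le u(y)+u(-y)$, also $u\ge-w$.

Let $y\ne z$ belong to $[-1,1]^d$ and put $t=|y-z|_\infty$. The point $z'=z+(z-y)/t$ lies in $Q$, and $(1+t)u(z)\le u(y)+tu(z')$. Hence
$$u(y)\ge u(z)-2|y-z|_\infty w.\tag{3.8}$$

For each integer $j\ge1$ with $2^{-j}>\delta/2$, choose a $\delta$-net, in the maximum norm, inside $D\cap\{|y|_\infty=2^{-j}\}$. Let $Z$ consist of these nets and the origin. The nets can be chosen so that
$$\#Z\le M\delta^{1-d}\big(1+\log(1/\delta)\big).$$

Let $y\in D$. If $|y|_\infty\le\delta$, then (3.8) gives $u(y)\ge-2\delta w$. Otherwise there is $\tau\in[1/2,1)$ such that $|\tau y|_\infty$ is one of the selected radii. Since $\tau y\in D$, some $z\in Z$ is within $\delta$ of it. By convexity and (3.8),
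$$\tau u(y)\ge u(\tau y)\ge u(z)-2\delta w\ge-e_0-2\delta w.$$
In both cases $u(y)\ge-2e_0-4\delta w$. Lemma 3.2 applies with $a_0=d-1$.

For equality we may assume $d\ge2$ and $\theta>0$. Take $D=\{(y',y_d):|y'|\le y_d\le1\}$ and $\ell(y)=y_d$. In the unit ball of $\mathbb R^{d-1}$ choose $n\ge M^{-1}\delta^{1-d}$ points $z_i$ at mutual distances at least $2\delta$. The convex functions
$$g_i(y)=|y'-y_dz_i|-\delta y_d$$
are uniformly Lipschitz, vanish at $0$, and have minimum $-\delta$ on $D$. At a point of $D$, $g_i$ is negative only if $y_d>0$ and $|y'/y_d-z_i|<\delta$. Lemma 3.3 with $q=1$ gives $C$-convex maps with $r=\delta$ and $\rho\le M\delta^{1+(d-1)\theta}$. Apply Lemma 3.4(ii) with any $\beta\in(1,1+(d-1)\theta)$. ∎

## 4 Applications

We turn to the two special problems considered in [5].

### 4.1 Strong vector quasi-variational inequality problems

Let $X$ be a Banach space, $F:X\to2^X$ and $G:X\to L(X,Y)$. The problem (SVQVIP) is to find $x\in F(x)$ such that
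$$\langle Gx,y-x\rangle\in C,\qquad\forall y\in F(x).$$
In this subsection, $G$ is assumed to be bounded on $\{x:x\in F(x)\}$.

**Theorem 4.1.** *Let $X=\mathbb R^d$, and let $\mathcal V(D)$ be the class of these problems with $F\equiv D$, where $D$ is nonempty, compact and convex. Then $\Gamma(\mathcal V(D))\ge1/(1+\nu(D)\theta)$.*

*If $Y$ is a Banach lattice and $D=\operatorname{conv}\big(\{0\}\cup(P\times\{1\})\big)$ for a nonempty compact convex set $P\subset\mathbb R^{d-1}$, then*
$$\Gamma(\mathcal V(D))=\frac1{1+\nu(P)\theta}.$$

*Proof.* The first assertion follows from $\mathcal V(D)\subset\mathcal A(D)$ and Theorem 3.1. In the second case $N_D(\delta)\le N_P(\delta)+1$, so $\nu(D)\le\nu(P)$.

It remains to bound the exponent from above when $\nu(P)\theta>0$. Let $1<\beta<1+\nu(P)\theta$. Each affine map $u_\delta$ in (3.5) defines a linear map $\tilde u_\delta$ on $\mathbb R^d$ by $\tilde u_\delta(y',1)=u_\delta(y')$. These maps have uniformly bounded norms, and
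$$\tilde u_\delta(D)=\operatorname{conv}\big(u_\delta(P)\cup\{0\}\big).$$
By Lemma 2.1(i), (3.5) remains true for them on $D$.

Apply Lemma 3.4(ii) with $\ell(y)=y_d$. The resulting bifunction is affine in $y$ and vanishes at $y=x$. It therefore equals $\langle Gx,y-x\rangle$ for a continuous map $G$ on $D$, which we extend to $\mathbb R^d$ by the nearest point projection. Hence $\Gamma(\mathcal V(D))\le1/\beta$. ∎

For instance, let $D$ be the set of real symmetric positive semidefinite $n\times n$ matrices of trace at most one. Variational inequalities over $D$ with values in infinite dimensional $L^p$ have transfer exponent $2p/(2p+n-1)$. The next theorem shows that a truncated Lorentz cone is a worst feasible set in each dimension.

**Theorem 4.2.** *Let $X=\mathbb R^d$ with $d\ge2$. Let $\mathcal V_d$ be the class of problems (SVQVIP) for which the sets $F(x)$, convex or not, have uniformly bounded diameters. Then*
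$$\Gamma(\mathcal V_d)\ge\frac2{2+(d-2)\theta}.$$
*If $Y$ is a Banach lattice, equality holds, already for $F\equiv\{(y',y_d):|y'|\le y_d\le1\}$.*

*Proof.* After rescaling, $A(x)=u(D)$, where $0\in D\subset[-1,1]^d$ and $u$ is linear with uniformly bounded norm. By Lemma 2.1(iv), there is $w\in C$ with $\|w\|\le M$ and $u(y)\ge-|y|w$ for all $y$.

For each $j\ge0$ with $2^j\delta\le1$ and each facet $\Sigma$ of $[-1,1]^d$, let
$$D_{j,\Sigma}=\{y\in D:2^{-j-1}<|y|_\infty\le2^{-j},\ y/|y|_\infty\in\Sigma\}.$$
If this set is nonempty, apply Lemma 2.2 in dimension $d-1$, with accuracy $2^j\delta$, to its radial projection onto $\Sigma$. Choose one preimage in $D_{j,\Sigma}$ of each selected point. Let $Z$ consist of all these preimages and the origin. Then
$$\#Z\le M\delta^{-(d-2)/2}\big(1+\log(1/\delta)\big).$$

Two points of the same set $D_{j,\Sigma}$ have maximum norms within a factor of two. Thus each $y\in D_{j,\Sigma}$ is within $\delta$ of a sum $\sum\tau_zz$ with $\tau_z\ge0$ and $\sum\tau_z\le2$. The remaining points of $D$ satisfy $|y|_\infty<\delta$. It follows that
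$$u(y)\ge-2e_0-\sqrt d\,\delta w,\qquad\forall y\in D.$$
Lemma 3.2 applies with $a_0=(d-2)/2$. Equality follows from Theorems 4.1 and 3.2, with $P$ the unit ball of $\mathbb R^{d-1}$. ∎

In infinite dimension nothing need survive, even for a monotone linear operator on a ball.

**Example 4.1.** Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian variables, and let $Y=L^p$ over their probability space, $1\le p<\infty$. Let $X=\ell^2$ and let $F(x)$ be its closed unit ball for all $x$. Put
$$Tx=\sum_i i^{-1/2}x_i\xi_i,\qquad\langle Gx,y\rangle=Tx\cdot Ty.$$
The operator $T:\ell^2\to L^{2p}$ is bounded. So $G$ is a bounded linear operator, and $\langle Gx,x\rangle\ge0$.

Almost surely $\sum\xi_i^2/i=\infty$. Hence $Ty$ is almost surely unbounded above and below as $y$ runs over the finitely supported rational points of the unit ball. If $x\ne0$, then $Tx\ne0$ almost surely, and therefore $r(x)=\infty$. Thus $\Pi_e(\varepsilon)=\{0\}$ for all $e\in C$ and all $\varepsilon\geq0$.

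The problem is directionally well-posed of every order. However, the $n$th unit vector has residual $\rho\le Mn^{-1/2}$, so the problem is not norm well-posed even in the generalized sense.

### 4.2 Strong vector quasi-optimization problems

Let $\varphi:X\to Y$. The problem (SVQOP) is to find $x\in F(x)$ with $\varphi(y)-\varphi(x)\in C$ for all $y\in F(x)$.

**Theorem 4.3.**

(i) *If $F$ is constant, directional and norm well-posedness of (SVQOP) are equivalent, both in the generalized sense and for each order $\alpha$.*

(ii) *Let $X=\mathbb R^d$, let the sets $F(x)$ have uniformly bounded diameters, and let (SVQOP) be directionally well-posed of order $\alpha$. If $\varphi$ has bounded continuous derivatives of orders $1,\dots,d+3$, the problem is norm well-posed of every order below $2\alpha/(2+d\theta)$. If the sets $F(x)$ are convex and $\varphi$ is $C$-convex and Lipschitz, it is norm well-posed of every order below $\alpha/(1+(d-1)\theta)$.*

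*Proof.* (i) We may assume that there is a solution $\bar x$. The vector $\varphi(\bar x)-\varphi(x)$ belongs to $A(x)$ and is a lower bound of $A(x)$. Hence $r(x)\le\kappa(1)\rho(x)$, and Lemma 3.1 applies.

(ii) The bifunction $f(x,y)=\varphi(y)-\varphi(x)$ defines a problem in $\mathcal S_d^{d+3}$ or in $\mathcal K_d$, respectively. Apply Theorem 3.3 or Theorem 3.4. ∎

We do not claim that the orders in (ii) are optimal within the class of quasi-optimization problems. Part (i) shows that the losses found in this article cannot be seen in ordinary strong vector optimization, where a single feasible point supplies the worst error.
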